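# Formulas of Propositional Dependence Logic Cannot Be Balanced

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Spira's theorem, every classical propositional formula has an equivalent whose depth is logarithmic in its size. We show that this fails in propositional dependence logic (PDL). We construct formulas with $O(d)$ variables and $O(d)$ syntax-tree nodes, whose atoms have arity $O(d)$, and all of whose equivalents have depth at least $d$. Measured in nodes, this is optimal up to a constant factor. Measured in string length, it is a square-root lower bound. We also show that the nesting of split-junctions and conjunctions cannot be reduced efficiently: for atoms of arity $r$ and nesting depth $d\le r/(46\log r)$, saving a single level can require size $2^{\Omega(r)}$. Both bounds are unconditional, and hold even if the equivalent formula may use Boolean disjunction and arbitrary 2-coherent atoms. It follows that this nesting induces a strict hierarchy in quantifier-free first-order dependence logic. In contrast, existential quantifiers allow every PDL-formula to be balanced.

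**Keywords:** Propositional Dependence Logic · Team Semantics · Formula Depth · Succinctness

## 1 Introduction

Dependence logic, due to Väänänen [20], evaluates formulas on *teams*, that is, on sets of assignments. Its atom $\mathsf{dep}(P;Q)$ expresses a functional dependency, and its disjunction, the *split-junction*, divides the team between the two disjuncts. We study the propositional variant PDL [23].

Mahmood and Meier [15] classified the parameterised complexity of model checking and satisfiability for PDL. Among their parameters are the size of a formula, its depth and its number of splits. They treat depth through the inequality $\text{size}\le 2^{2\cdot\text{depth}}$ [15, Lemma 10]. In classical logic this inequality has a converse up to equivalence: a formula of size $S$ can be rewritten to depth $O(\log S)$ [18]. We ask whether the same holds under team semantics.

> Does every PDL-formula have an equivalent of logarithmic depth?

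**Example 1.** For formulas in negation normal form, classical balancing cuts out a subformula $\alpha$ by the rule
$$\varphi[\alpha]\equiv\varphi[\bot]\lor(\varphi[\top]\land\alpha),$$
see Wegener [21]. Take $\varphi[\alpha]=\mathsf{dep}(;x)\land(x\lor\alpha)$ and $\alpha=\neg x$. The left side says that $x$ is constant in the team. The right side is equivalent to $x\lor\neg x$, which every team satisfies. The rule fails because the two copies of the dependence atom may choose different constants.

The example refutes only one rewriting rule. PDL defines every nonempty downwards closed team property [23], so an unrelated shallow formula might still exist. We prove that in general it does not.

*Applications.* Depth is the number of rounds in a parallel bottom-up evaluation of a formula. Our bounds limit what any equivalence-preserving preprocessing can do to this parameter. They also rule out polynomial-size normal forms for PDL with a fixed number of alternations between $\land$ and $\lor$.

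| Resource | Target language | Result | Reference |
|---|---|---|---|
| depth | PDL, also with Boolean disjunction and 2-coherent atoms | $\Omega(S)$ needed, for arity $\Theta(S)$ | Thm. 5 |
| size at split-depth below $d$ | the same | more than $2^{r/46}$ needed, if $r\ge46\,d\log r$ | Thm. 6 |
| depth | PDL | $\log S+2d+1$ suffices | Thm. 16 |
| depth | PDL with $\exists$ | $O(\log S)$ suffices | Thm. 18 |

**Table 1.** Worst-case cost of rewriting a PDL-formula with $S$ nodes, split-depth $d$ and atoms of arity $r$.

*Contributions.* Table 1 summarises the results. The *split-depth* of a formula counts nested split-junctions, where directly adjacent ones count once. This parameter turns out to govern balancing: the worst-case depth needed for size $S$ and split-depth $d$ is $\Theta(d+\log S)$, for $3\le d\le S/20$ (Corollary 17). In quantifier-free first-order dependence logic, split-depth gives a strict hierarchy of expressive power (Corollary 15).

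Size counts an atom as one node, and the hard formulas use atoms of growing arity. We prove no lower bound for formulas of bounded arity.

*Related work.* Balancing goes back to Spira [18] and, for arithmetic expressions, to Brent [3]. Ganardi and Lohrey [7] give a general treatment. It is known to fail for some sets of many-valued connectives [19].

The closest results in team semantics are the exponential size bounds of Hella et al. [10] and of Lück and Vilander [14]. They concern translations into languages *without* dependence atoms. Our target language has such atoms of every arity. The known hierarchies for dependence logic restrict the arity of atoms or the number of universal quantifiers [4, 11]. Yang [22] and Barbero [1] show that certain connectives cannot be defined in PDL by a uniform scheme. Our bounds allow arbitrary rewritings. Coherence and disjunctions of two atoms are studied in [13, 6, 2]. To our knowledge, depth reduction has not been considered in team semantics.

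The proof borrows two ideas. One is the graph container argument of Kleitman and Winston [12], see also [17]. The other is the use of automata with injective transitions to force nested loops, which comes from the theory of star height [5, 16]. We prove the versions that we need.

*Organisation of the article.* Section 2 fixes the notation. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 lists open questions. Proofs of statements marked (⋆) are in the appendix.

## 2 Preliminaries

Logarithms are to base 2. We make no attempt to optimise constants.

### 2.1 Propositional Dependence Logic

PDL-formulas are built with binary $\land$ and $\lor$ from $\top$, $\bot$, literals and atoms $\mathsf{dep}(P;Q)$, where $P$ and $Q$ are finite sets of variables. The *arity* of the atom is $|P|$.

**Definition 2 (Team semantics).** Let $T$ be a set of assignments.

- $T$ satisfies a literal, $\top$ or $\bot$ if all its elements do so classically.
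- $T\models\mathsf{dep}(P;Q)$ if any two elements of $T$ that agree on $P$ agree on $Q$.
- $T\models\varphi\land\psi$ if $T\models\varphi$ and $T\models\psi$.
- $T\models\varphi\lor\psi$ if $T=T_1\cup T_2$ for some $T_1\models\varphi$ and $T_2\models\psi$.

Formulas are *equivalent* if the same teams satisfy them. A negated dependence atom is equivalent to $\bot$. (In [15] no team satisfies $\bot$. Under that convention every formula containing $\bot$ is unsatisfiable, so our lower bounds are unaffected.)

We prove the lower bounds against a richer language.

**Definition 3 (Generalised formulas).** A *generalised formula* is a finite rooted tree. Its inner nodes have one or more children and are labelled $\land$, $\lor$ or $\sqcup$. Each leaf $\lambda$ carries a set of *admitted* assignments and a loop-free undirected graph on this set, whose edges are the *conflicts at $\lambda$*.

A team satisfies a leaf if all its elements are admitted and no two are in conflict. It satisfies a $\sqcup$-node (Boolean disjunction) if it satisfies some child. The connectives $\land$ and $\lor$ are read as above.

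The leaves are exactly the nonempty 2-coherent team properties. They include all classical formulas, dependence atoms with arbitrary classical arguments, and exclusion atoms. Every PDL-formula is a generalised formula. Generalised formulas are *downwards closed*: subteams of satisfying teams are satisfying.

### 2.2 Considered Parameters

The *size* of a formula is the number of nodes of its syntax tree. Its *depth* is the largest number of inner nodes on a path from the root to a leaf. We use depth only for *binary* formulas, where each node has at most two children.

To obtain the *split-depth*, first merge every $\lor$-node whose parent is a $\lor$-node into that parent. Then take the largest number of $\lor$-nodes on a path from the root to a leaf. Merging preserves equivalence and does not increase size.

Two nodes are *comparable* if they are equal or one is an ancestor of the other.

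### 2.3 Proof Trees

Let $\chi$ be a generalised formula without $\sqcup$. A *proof tree* is a set of nodes obtained by starting at the root and taking all children of each $\land$-node reached and exactly one child of each $\lor$-node reached. It is a proof tree *for* an assignment $s$ if all its leaves admit $s$.

A *solution* of a team $T$ assigns a proof tree for $s$ to each $s\in T$, such that no two elements are in conflict at a leaf common to their trees. The following is a form of the usual game semantics [20, 9].

**Lemma 4 (⋆).** *$T\models\chi$ if and only if $T$ has a solution.*

A set of leaves *blocks* $s$ if it meets every proof tree for $s$.

## 3 Lower Bounds on Depth in PDL

Let $d,r\ge1$. The *states* are the symbols $1,\dots,d$ and $2',\dots,d'$. We use two disjoint $r$-tuples of variables $X_0,X_1$, a variable $q$, and *control variables* $f_\sigma,e_{\sigma,0},e_{\sigma,1}$ for each state $\sigma$. Put
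$$\theta_\sigma:=f_\sigma\lor\big(e_{\sigma,0}\land\mathsf{dep}(X_0;q)\big)\lor\big(e_{\sigma,1}\land\mathsf{dep}(X_1;q)\big),$$
$$\Psi_1:=\theta_1,\qquad \Psi_j:=\theta_j\lor(\theta_{j'}\land\Psi_{j-1}),\qquad \Phi_{d,r}:=\Psi_d .$$
The formula $\Phi_{d,r}$ has size $20d-11$, split-depth $d$ and $2r+6d-2$ variables.

**Theorem 5.** *Let $d\ge3$ and $r\ge138d$. Every binary generalised formula equivalent to $\Phi_{d,r}$ has depth at least $d$.*

**Theorem 6.** *Let $d\ge1$, $r\ge2$ and $r\ge46\,d\log r$. Every generalised formula of split-depth less than $d$ that is equivalent to $\Phi_{d,r}$ has size greater than $2^{r/46}$.*

For $r=138d$, the depth in Theorem 5 is linear in both the size and the number of variables. As a string, this formula has $O(d^2)$ symbols.

The proof has four steps. On teams shaped like paths, $\Phi_{d,r}$ simulates an automaton (Section 3.1). A formula that rejects such a team passes a signal along the path, and each inner element relays the signal at some $\lor$-node (Section 3.2). For this analysis to apply, we must first remove all conflicts between distant elements (Section 3.3). Finally, different automaton states require incomparable $\lor$-nodes, and this forces a long chain of them (Sections 3.4 and 3.5).

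### 3.1 Words as Teams

The alphabet consists of the $4d-1$ letters in Table 2, where $2\le j\le d$. All letters except $\triangleright$ and $\triangleleft$ are *inner*. The letter $\bullet$ has *level* 1, and $\mathsf o_{j,b},\mathsf c_{j,b}$ have level $j$. Each letter gives each state one of the *modes* false, true, in, out, pass.

| Letter | Modes | Transition |
|---|---|---|
| $\triangleright$ | $d$: out | none |
| $\triangleleft$ | $d$: in | none |
| $\bullet$ | $1$: pass | $1\to1$ |
| $\mathsf o_{j,1}$ | $j$: in, $\ j-1$: out, $\ j'$: true | $j\to j-1$ |
| $\mathsf c_{j,1}$ | $j$: out, $\ j-1$: in, $\ j'$: true | $j-1\to j$ |
| $\mathsf o_{j,0}$ | $j$: in, $\ j-1$: true, $\ j'$: out | $j\to j'$ |
| $\mathsf c_{j,0}$ | $j$: out, $\ j-1$: true, $\ j'$: in | $j'\to j$ |

**Table 2.** The letters. In addition, an inner letter of level $j$ gives the mode pass to $i'$, and has the transition $i'\to i'$, for every $i>j$. All other modes are false.

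The transitions of each inner letter form a partial injective map on the states.

Fix $m\ge1$. Let $W_1:=\{\bullet\}$. For $2\le j\le d$, let $W_j$ consist of the words
$$\mathsf o_{j,b_1}u_1\mathsf c_{j,b_1}\ \cdots\ \mathsf o_{j,b_m}u_m\mathsf c_{j,b_m},\qquad b_i\in\{0,1\},\ u_i\in W_{j-1}.\tag{1}$$
In a uniformly random word of $W_j$, all $b_i$ and $u_i$ are independent and uniform.

By induction, a word of $W_j$ leads from state $j$ to state $j$, visiting only the states $1,\dots,j$ and $2',\dots,j'$. When (1) is read from state $j$, the factor $u_i$ is read from state $j-1$ if $b_i=1$. If $b_i=0$, the state is $j'$ throughout $u_i$.

A *full word* is a word $w=\triangleright u\triangleleft$ with $u\in W_d$. All full words have the same length $k$, and induction gives
$$k\le3(m+1)^{d-1}.$$
For $1\le t<k$, let $\sigma_t(w)$ be the state after position $t$, starting with $\sigma_1(w)=d$. Then $\sigma_{k-1}(w)=d$.

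A *labelling* is a tuple $z=(z_0,\dots,z_k)$ of elements of $\{0,1\}^r$. For a position $1\le t\le k$ and a letter $a$, let $p:=t\bmod2$ and define the assignment $z[t,a]$ as follows:

- $q=p$, $\ X_p=z_t$ and $X_{1-p}=z_{t-1}$;
- $f_\sigma=1$ iff $a$ gives $\sigma$ the mode true;
- $e_{\sigma,p}=1$ iff the mode is out or pass;
- $e_{\sigma,1-p}=1$ iff the mode is in or pass.

Let $U_z$ consist of $z[1,\triangleright]$, $z[k,\triangleleft]$ and all $z[t,a]$ with $1<t<k$ and $a$ inner. For a word $w$ of length $k$, put $z[w]:=\{z[t,w_t]\mid 1\le t\le k\}$.

Suppose that $z$ is injective and $T\subseteq U_z$. A *marking* of $T$ is a set of *marked* pairs $(t,\sigma)$, with $0\le t\le k$, such that:

1. if $z[1,\triangleright]\in T$, then $(1,d)$ is marked;
2. if $z[k,\triangleleft]\in T$, then $(k-1,d)$ is not marked;
3. if $z[t,a]\in T$, the letter $a$ has a transition $\sigma\to\tau$, and $(t-1,\sigma)$ is marked, then $(t,\tau)$ is marked.

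**Lemma 7.** *Let $z^1,\dots,z^R$ be labellings whose $R(k+1)$ entries are pairwise distinct, and let $T^i\subseteq U_{z^i}$. Then $\bigcup_iT^i\models\Phi_{d,r}$ if and only if every $T^i$ has a marking.*

*Proof.* By Lemma 4, a team satisfies $\Phi_{d,r}$ iff there are functions $g_{\sigma,p}\colon\{0,1\}^r\to\{0,1\}$ with the following property. Every element of the team satisfies the classical formula in which the atom $\mathsf{dep}(X_p;q)$ of $\theta_\sigma$ is replaced by "$q=g_{\sigma,p}(X_p)$".

For each of the labellings $z$, call $(t,\sigma)$ marked if $g_{\sigma,p}(z_t)=p$, where $p=t\bmod2$. As the entries are distinct, every choice of marked pairs for the $R$ labellings arises from suitable functions.

Under $z[t,a]$, the atom of $\theta_\sigma$ with $X_p$ is true iff $(t,\sigma)$ is marked. The other atom is true iff $(t-1,\sigma)$ is unmarked. So the modes false, true, in, out and pass make $\theta_\sigma$ evaluate, respectively, to false, true, "$(t-1,\sigma)$ is unmarked", "$(t,\sigma)$ is marked", and the disjunction of the last two.

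The letters $\triangleright$ and $\triangleleft$ thus turn $\Psi_d$ into conditions 1 and 2. An inner letter of level $j$ turns $\Psi_j$ into condition 3 for its transition in Table 2. Each $\Psi_i$ with $i>j$ adds, as a conjunct, condition 3 for $i'\to i'$. ∎

Given a labelling $z$ and full words $w,w'$, we define *test teams* $T_0,\dots,T_k$. Let
$$T_0:=U_z\setminus\{z[1,\triangleright]\},\qquad T_k:=U_z\setminus\{z[k,\triangleleft]\}.$$
For $1\le t<k$, let
$$T_t:=z[w_1\cdots w_t\,w'_{t+1}\cdots w'_k]\quad\text{if }\sigma_t(w)\ne\sigma_t(w'),$$
and $T_t:=\emptyset$ otherwise.

**Lemma 8.** *If $z$ is injective, then every test team has a marking, and $z[w]$ has none for any full word $w$.*

*Proof.* A marking of $z[w]$ would contain all pairs $(t,\sigma_t(w))$, contrary to condition 2.

For $T_0$ mark nothing, and for $T_k$ mark everything. For a nonempty $T_t$ with $1\le t<k$, mark $(i,\sigma_i(w))$ for $1\le i\le t$, and then follow the transitions of $w'_{t+1},w'_{t+2},\dots$ for as long as they are defined. By injectivity of the transitions, a state marked at $i\ge t$ differs from $\sigma_i(w')$. Hence $(k-1,d)$ is unmarked. ∎

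### 3.2 Rejecting a Path

In this subsection, $\chi$ is an arbitrary generalised formula without $\sqcup$.

**Lemma 9.** *Let $Y$ be a set of leaves that does not block $s$, and let $N$ be any proof tree.*

1. *There is a proof tree $N'$ for $s$ that avoids $Y$, such that $Y\cup\{\lambda\}$ blocks $s$ for every leaf $\lambda\in N\cap N'$.*
2. *If $Z\subseteq N$ is a set of leaves and $Y\cup Z$ blocks $s$, then $Y\cup\{\lambda\}$ blocks $s$ for some $\lambda\in Z$.*

*Proof.* Call a node *live* if its subformula has a proof tree for $s$ that avoids $Y$. Build $N'$ from the root through live nodes, choosing at each $\lor$-node a live child outside $N$ whenever there is one.

Let $\lambda\in N\cap N'$ be a leaf. Each $\lor$-ancestor of $\lambda$ has just one child in $N$, and $N'$ chose that child. So it is the only live child. A proof tree for $s$ that avoids $Y$ consists of live nodes, and therefore contains $\lambda$. This proves the first claim. For the second, note that $N'$ must meet $Z$. ∎

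A *trail* along $s_1,\dots,s_t$, where $t\ge2$, is a sequence of leaves $\lambda_1,\dots,\lambda_{t-1}$ such that:

- $s_i$ and $s_{i+1}$ are in conflict at $\lambda_i$, for $1\le i<t$;
- $\{\lambda_1\}$ blocks $s_1$;
- $\{\lambda_{i-1},\lambda_i\}$ blocks $s_i$, for $1<i<t$.

Induction along the trail gives the following fact.

> **(F)** In every solution of a team containing $s_1,\dots,s_t$, the proof tree of $s_t$ avoids $\lambda_{t-1}$.

The trail is *closed* if $\{\lambda_{t-1}\}$ blocks $s_t$. By (F), no team containing $s_1,\dots,s_t$ then satisfies $\chi$.

**Lemma 10.** *Let $s_1,\dots,s_k$ be distinct assignments, $k\ge2$, with no conflict between $s_i$ and $s_j$ when $|i-j|\ge2$. Suppose that $\{s_1,\dots,s_{k-1}\}$ and $\{s_2,\dots,s_k\}$ satisfy $\chi$, but their union does not. Then there is a closed trail along $s_1,\dots,s_k$ such that, for $1<t<k$, neither $\{\lambda_{t-1}\}$ nor $\{\lambda_t\}$ blocks $s_t$.*

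*Proof.* Put $Z_0:=\emptyset$. For $1\le t<k$, let $Z_t$ be the set of leaves $\lambda$ such that $s_t$ and $s_{t+1}$ are in conflict at $\lambda$ and $Z_{t-1}\cup\{\lambda\}$ blocks $s_t$.

*Claim.* For $1\le t\le k$, a proof tree for $s_t$ is assigned to $s_t$ in some solution of $\{s_1,\dots,s_t\}$ iff it avoids $Z_{t-1}$.

This is clear for $t=1$. Assume it for some $t<k$. Since $\{s_1,\dots,s_t\}$ has a solution, some proof tree for $s_t$ avoids $Z_{t-1}$. Every such tree contains $Z_t$. Hence in every solution of $\{s_1,\dots,s_{t+1}\}$, the tree of $s_{t+1}$ avoids $Z_t$.

Conversely, let $N$ be a proof tree for $s_{t+1}$ that avoids $Z_t$. Apply Lemma 9(1) to $s_t$, $Z_{t-1}$ and $N$. If $s_t$ and $s_{t+1}$ were in conflict at a leaf of $N\cap N'$, this leaf would lie in $Z_t$, which is impossible. By induction, $N'$ occurs in a solution of $\{s_1,\dots,s_t\}$. As $s_{t+1}$ has no conflicts with $s_1,\dots,s_{t-1}$, we can add $N$ to this solution. The claim follows.

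We have also seen that each $Z_t$ lies within a single proof tree. We now choose $\lambda_t\in Z_t$ backwards. By the claim, $Z_{k-1}$ blocks $s_k$, whereas $\emptyset$ does not. Lemma 9(2) gives $\lambda_{k-1}\in Z_{k-1}$ such that $\{\lambda_{k-1}\}$ blocks $s_k$.

Suppose that $\lambda_t,\dots,\lambda_{k-1}$ have been chosen and $t\ge2$. The set $\{\lambda_t\}$ does not block $s_t$, since otherwise we would have a closed trail along $s_t,\dots,s_k$. But $Z_{t-1}\cup\{\lambda_t\}$ does. Lemma 9(2) gives $\lambda_{t-1}\in Z_{t-1}$ such that $\{\lambda_{t-1},\lambda_t\}$ blocks $s_t$.

Finally, $\{\lambda_1\}$ blocks $s_1$ because $\lambda_1\in Z_1$. For $1<t<k$, the set $\{\lambda_{t-1}\}$ does not block $s_t$, since otherwise we would have a closed trail along $s_1,\dots,s_t$. ∎

A set $\{\lambda,\mu\}$ of leaves is a *minimal pair* for $s$ if it blocks $s$ but neither singleton does. Its *pivot* is the lowest common ancestor of $\lambda$ and $\mu$.

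**Lemma 11.** *The pivot of a minimal pair is a $\lor$-node. If $\{\lambda,\mu\}$ and $\{\lambda',\mu'\}$ are minimal pairs for $s$ with comparable pivots, then $\{\lambda,\lambda'\}$ or $\{\lambda,\mu'\}$ blocks $s$.*

*Proof.* Let $v$ be the pivot of $\{\lambda,\mu\}$, and let $c_\lambda\ne c_\mu$ be its children above $\lambda$ and $\mu$. Every proof tree for $s$ contains $v$. One of them avoids $\lambda$, and another avoids $\mu$. If $v$ were an $\land$-node, we could replace the part of the first tree below $c_\mu$ by that of the second, and so avoid both leaves. Thus $v$ is a $\lor$-node.

The proof trees for $s$ therefore form two nonempty classes. Those through $c_\lambda$ all contain $\lambda$, and those through $c_\mu$ all contain $\mu$. In particular, no proper descendant of $v$ lies in all proof trees for $s$.

It follows that comparable pivots for $s$ are equal, and then they determine the same two classes. One of $\lambda',\mu'$ lies in all trees of the class through $c_\mu$. Together with $\lambda$, it blocks $s$. ∎

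### 3.3 Removing Distant Conflicts

Put $M:=2^{r/46}$, and assume
$$M\ge\max\{8,\ r,\ 4d,\ k+1\}.\tag{2}$$

A *specialisation* of a generalised formula $\psi$ is obtained in two steps. At every $\sqcup$-node, keep one child and relabel the node $\land$. Then restrict each leaf to a subset of its admitted assignments. A specialisation implies $\psi$. Its $\lor$-nodes are $\lor$-nodes of $\psi$, with the same ancestor relation.

**Lemma 12.** *Assume (2), and let $\psi$ be a generalised formula of size at most $M$ equivalent to $\Phi_{d,r}$. There are a specialisation $\chi$ of $\psi$ and an injective labelling $z$ such that:*

1. *no leaf of $\chi$ has a conflict between $z[t,a]$ and $z[t',a']$ with $|t-t'|\ge2$;*
2. *for each $0\le t\le k$ and independent uniform full words $w,w'$, we have $\Pr[T_t\not\models\chi]<M^{-10}$.*

*In particular, $T_0$ and $T_k$ satisfy $\chi$.*

*Proof.* Let $\Omega$ be the set of all assignments $z[t,a]$, over all $z$, $t$ and $a$. Then $|\Omega|\le2M\cdot4^r$. Put $\delta:=4^r/M^6$.

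*Containers.* Fix a leaf, and consider its conflicts within $\Omega$. For $J\subseteq\Omega$, let $\Gamma(J)$ be the set of neighbours of $J$. Let $C(J)$ be the set of elements of $\Omega\setminus\Gamma(J)$ that have at most $\delta$ neighbours in $\Omega\setminus\Gamma(J)$. Within $C(J)$, all degrees are at most $\delta$.

Every $I\subseteq\Omega$ that satisfies the leaf lies in some $C(J)$ with $|J|\le2M^7$. To see this, start with $J=\emptyset$. While some $s\in I$ has more than $\delta$ neighbours outside $\Gamma(J)$, add $s$ to $J$. This stops after at most $|\Omega|/\delta\le2M^7$ steps. Since $I$ is conflict-free, it is disjoint from $\Gamma(J)$, and so $I\subseteq C(J)$.

Let $\mathcal G$ be the family of specialisations that intersect the admitted set of each leaf with some $C(J)$, where $|J|\le2M^7$. Every subteam of $\Omega$ that satisfies $\psi$ satisfies a member of $\mathcal G$: fix witnessing splits and choices at the $\sqcup$-nodes, and cover the subteam that reaches each leaf.

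There are at most $2^M$ choices at the $\sqcup$-nodes. By (2), $\log(|\Omega|+1)\le3M$, so there are at most $2^{6M^8}$ choices at each leaf. Hence
$$|\mathcal G|\le2^{M+6M^9}\le2^{M^{10}}.$$

*Choice of $\chi$.* A *random test* is the team $T_t$, where $z$, $w$, $w'$ and $t\in\{0,\dots,k\}$ are independent and uniform. Put $\varepsilon:=M^{-12}$. We claim that some $\chi\in\mathcal G$ rejects a random test with probability at most $\varepsilon$.

Suppose not, and draw $R:=\lfloor M^{22}\rfloor$ independent random tests. The probability that some member of $\mathcal G$ accepts all of them is at most
$$2^{M^{10}}(1-\varepsilon)^R\le e\,(2/e)^{M^{10}}<1/2 .$$
Their labellings have at most $M^{23}$ entries in total, and $2^r=M^{46}$. So two entries coincide with probability less than $1/2$.

Choose an outcome in which neither event occurs. By Lemmas 7 and 8, the union of the $R$ tests satisfies $\Phi_{d,r}$, hence $\psi$, hence some member of $\mathcal G$. By downwards closure, that member accepts every test. This is a contradiction.

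*Choice of $z$.* Fix such a $\chi$, and draw $z$ uniformly. By Markov's inequality, with probability at least $1/2$ the rejection probability conditional on $z$ is at most $2\varepsilon$. In that case, for every $t$,
$$\Pr_{w,w'}[T_t\not\models\chi]\le2(k+1)\varepsilon<M^{-10}.$$
The labelling fails to be injective with probability at most $M^2/2^r\le1/8$.

If $|t-t'|\ge2$, then $z[t',a']$ is independent of $z[t,a]$ and uniform over $4^r$ assignments. The two are therefore in conflict at a given leaf of $\chi$ with probability at most $\delta/4^r=M^{-6}$. There are at most $M^5$ choices of the leaf and of $t,t',a,a'$. So property 1 fails with probability at most $1/M\le1/8$.

Hence some $z$ has all the required properties. The last assertion holds because $T_0$ and $T_k$ do not depend on $w$ and $w'$. ∎

### 3.4 Covering Words by a Forest

Let $F$ be a rooted forest. A *record* is a tuple $(t,a,\sigma,v)$ consisting of a position, a letter, a state and a node of $F$. A set $\mathcal R$ of records is *separated* if
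$$(t,a,\sigma,v),\ (t,a,\sigma',v')\in\mathcal R\ \text{ and }\ \sigma\ne\sigma'\quad\Longrightarrow\quad v\text{ and }v'\text{ are incomparable}.$$

Place a word of $W_j$ on a fixed interval of positions, and read it from state $j$. Let $a_t$ be its letter at position $t$, and $\sigma_t$ the state after that letter. The word is *covered* if there are nodes $v_t$ such that every $(t,a_t,\sigma_t,v_t)$ is in $\mathcal R$, and $v_t,v_{t+1}$ are comparable for all consecutive positions.

A *chain* is a set of pairwise comparable nodes. We say that $F$ has *branching at most $\Delta$* if it has at most $\Delta$ roots and every node has at most $\Delta$ children.

**Lemma 13.** *Let $\Delta\ge1$ and $(3/4)^m\le1/(2\Delta)$. Suppose that $F$ has branching at most $\Delta$ and no chain of $j$ nodes, and that $\mathcal R$ is separated. Then, on any fixed interval, a uniform word of $W_j$ is covered with probability at most $1/2$.*

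*Proof.* We use induction on $j$. For $j=1$ the forest is empty, and nothing is covered.

Let $j\ge2$. The nodes of a cover all lie in one tree of $F$. Fix a tree, with root $\rho$. It suffices to show that a random word is covered within this tree with probability at most $(3/4)^m$.

Deleting $\rho$ from the tree leaves a forest $F'$ with branching at most $\Delta$ and no chain of $j-1$ nodes. Write the word as in (1). Call an index $i$ *hard* if $u_i$, on its own interval and read from state $j-1$, is not covered by the records with nodes in $F'$. These events are independent, and by induction each has probability at least $1/2$.

Fix $u_1,\dots,u_m$, and let $i$ be hard. Suppose that two words with these factors are covered within the tree, the first with $b_i=1$ and the second with $b_i=0$. Since $i$ is hard, the first cover uses $\rho$ at some position $t$ inside $u_i$. Its state there is not $j'$. At position $t$, the second word has the same letter and the state $j'$, and its node is comparable with $\rho$. This contradicts separation.

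So all words with these factors that are covered within the tree agree on $b_i$ for every hard $i$. If there are $h$ hard indices, the conditional probability of being covered within the tree is at most $2^{-h}$. By independence, $\mathbb E[2^{-h}]\le(3/4)^m$. ∎

### 3.5 Proofs of the Theorems

**Proposition 14.** *Assume (2), and let $\Delta\ge1$ with $(3/4)^m\le1/(2\Delta)$. Let $\psi$ be a generalised formula of size at most $M$ equivalent to $\Phi_{d,r}$. Let $F$ be a set of nodes of $\psi$ that includes all $\lor$-nodes, viewed as a forest under the ancestor relation. If $F$ has branching at most $\Delta$, then it has a chain of $d$ nodes.*

*Proof.* Take $\chi$ and $z$ from Lemma 12, and let $w$ be a full word. By Lemmas 7 and 8, the team $z[w]$ does not satisfy $\psi$, and so it does not satisfy $\chi$. Removing its first or its last element leaves a subteam of $T_0$ or $T_k$, which satisfies $\chi$.

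Lemma 10 therefore applies. Fix a closed trail $\lambda_1(w),\dots,\lambda_{k-1}(w)$ as given there. For $1<t<k$, let $v_t(w)$ be the pivot of the minimal pair $\{\lambda_{t-1}(w),\lambda_t(w)\}$. It belongs to $F$ by Lemma 11. Consecutive pivots $v_t(w)$ and $v_{t+1}(w)$ are comparable, as both are ancestors of $\lambda_t(w)$.

The *records of $w$* are the tuples $(t,w_t,\sigma_t(w),v_t(w))$ with $1<t<k$. Let $\mathcal R$ be the set of records that a uniform full word has with probability at least $M^{-5}$. There are at most $M^4$ possible records. So with probability at least $1-1/M>1/2$, all records of $w$ lie in $\mathcal R$. In that case the inner part of $w$, which is a uniform word of $W_d$, is covered. By Lemma 13, it remains to show that $\mathcal R$ is separated.

Suppose that $(t,a,\sigma,v)$ and $(t,a,\sigma',v')$ are in $\mathcal R$, with $\sigma\ne\sigma'$ and $v,v'$ comparable. With probability at least $M^{-10}$, the word $w$ has the first record and an independent word $w'$ has the second. Consider any such pair of words. Both teams contain $s:=z[t,a]$, and Lemma 11 leaves two cases.

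- *The set $\{\lambda_{t-1}(w),\lambda_{t-1}(w')\}$ blocks $s$.* The first $t$ elements of $z[w]$ and those of $z[w']$ all belong to $T_k$. By (F), applied to both trails, the proof tree of $s$ in a solution of $T_k$ avoids both leaves. This is impossible, since $T_k$ has a solution.
- *The set $\{\lambda_{t-1}(w),\lambda_t(w')\}$ blocks $s$.* Then
$$\lambda_1(w),\dots,\lambda_{t-1}(w),\lambda_t(w'),\dots,\lambda_{k-1}(w')$$
is a closed trail along the elements of $T_t$. Hence $T_t\not\models\chi$.

Thus $\Pr[T_t\not\models\chi]\ge M^{-10}$, contrary to Lemma 12. ∎

*Proof of Theorem 5.* Take $m=5$ and $\Delta=2$, so that $(3/4)^m<1/4$. We have $M\ge8^d$ and $k+1\le3\cdot6^{d-1}+1\le8^d$. Also $2^{r/46}\ge r$, because $r\ge414$. So (2) holds.

Suppose that an equivalent binary formula has depth less than $d$. Its size is less than $2^d\le M$. Proposition 14, applied to the set of all its inner nodes, gives a chain of $d$ inner nodes. This is a contradiction. ∎

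*Proof of Theorem 6.* The hypothesis gives $r\ge46d$ and $M\ge r^d$. Take $m=r-1$ and $\Delta=M$. Then $k+1\le3r^{d-1}+1\le r^d$, so (2) holds. Moreover,
$$(3/4)^{r-1}\le2^{-0.4(r-1)}\le2^{-1-r/46}=1/(2\Delta).$$
Take an equivalent formula of size at most $M$, and merge adjacent $\lor$-nodes. Proposition 14, applied to the set of its $\lor$-nodes, shows that its split-depth is at least $d$. ∎

In first-order dependence logic, a single variable can play the role of a tuple $X_p$ of any length. The gap in size then becomes a gap in expressive power.

**Corollary 15.** *For every $d\ge1$, there is a quantifier-free formula of first-order dependence logic over the empty vocabulary that has split-depth $d$, and is not equivalent over finite structures to any quantifier-free formula of smaller split-depth. This remains true if the latter may use $\sqcup$.*

*Proof.* In $\Phi_{d,r}$, replace $X_0,X_1$ by first-order variables $x_0,x_1$, regard $q$ as a first-order variable, and replace each control variable $c$ by the equation $c=y$. The resulting formula $\varphi_d$ does not depend on $r$. Let $\psi$ be a quantifier-free equivalent.

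Consider the structure with universe $\{0,1\}^r$. Encode a propositional assignment $s$ by $x_p\mapsto s(X_p)$, by $y\mapsto1^r$, and by $c\mapsto s(c)^r$ for $q$ and the control variables. Send all other variables to $0^r$. Under this injective encoding, $\varphi_d$ becomes $\Phi_{d,r}$, and every literal or dependence atom of $\psi$ becomes a leaf in the sense of Definition 3.

So for every $r$, the formula $\Phi_{d,r}$ has a generalised equivalent with the size and split-depth of $\psi$. For large $r$, Theorem 6 shows that this split-depth is at least $d$. ∎

## 4 Upper Bounds

Formulas of small split-depth can be balanced by rearranging brackets, using the standard merging technique [8].

**Theorem 16 (⋆).** *Every PDL-formula of size $S$ and split-depth $d$ has an equivalent PDL-formula of the same size and of depth at most $\log S+2d+1$.*

In particular, depth logarithmic in $S$ suffices when the number of splits is $O(\log S)$. Together with Theorem 5, we obtain the exact order of growth.

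**Corollary 17.** *For $3\le d\le S/20$, let $D(S,d)$ be the least number such that every PDL-formula of size at most $S$ and split-depth at most $d$ has an equivalent PDL-formula of depth at most $D(S,d)$. Then $D(S,d)=\Theta(d+\log S)$.*

*Proof.* Theorem 16 gives the upper bound. Theorem 5, applied to $\Phi_{d,138d}$, gives $D(S,d)\ge d$. Finally, consider a conjunction of $\lfloor S/2\rfloor$ distinct variables. Dependence atoms are true on singleton teams, so any equivalent formula contains each of these variables in a literal. Its depth is at least $\log\lfloor S/2\rfloor$. ∎

Boolean disjunction does not help with balancing, but existential quantifiers do. Let $T\models\exists p\,\varphi$ if some choice of a value of $p$ for each element of $T$ yields a team that satisfies $\varphi$. A quantifier counts as one inner node.

**Theorem 18 (⋆).** *Every PDL-formula of size $S$ has an equivalent of size $O(S)$ and depth $O(\log S)$ in PDL extended by existential quantifiers.*

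By Theorem 5, eliminating these quantifiers can increase the depth exponentially.

## 5 Conclusion

Spira's theorem fails for propositional dependence logic. Some formulas cannot be made shallower by more than a constant factor, and saving one level of split-depth can cost exponential size. Boolean disjunction and further 2-coherent atoms change neither fact, whereas existential quantifiers restore logarithmic depth.

Our proof needs wide atoms, because Lemma 12 places many disjoint test teams side by side. Whether formulas of bounded arity can be balanced remains open, even for constancy atoms. A related question concerns string length: for formulas with $L$ symbols, we know only that the worst-case depth lies between $\Omega(\sqrt L)$ and $O(L)$. Finally, it would be interesting to know whether Boolean negation or intuitionistic implication permits balancing without quantifiers.

## References

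1. F. Barbero. Two strong undefinability results in inquisitive and team semantics. arXiv:2407.20889, 2024.
2. T. Barlag, N. Fröhlich, M. Hannula, P. G. Kolaitis, J. Kontinen, A. Meier, and J. Väänänen. Aspects of coherence in dependence logic. arXiv:2605.31269, 2026.
3. R. P. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM*, 21(2), 1974.
4. A. Durand and J. Kontinen. Hierarchies in dependence logic. *ACM Trans. Comput. Log.*, 13(4), 2012.
5. L. C. Eggan. Transition graphs and the star-height of regular events. *Michigan Math. J.*, 10, 1963.
6. N. Fröhlich, P. G. Kolaitis, and A. Meier. Disjunctions of two dependence atoms. arXiv:2508.16146, 2025.
7. M. Ganardi and M. Lohrey. A universal tree balancing theorem. *ACM Trans. Comput. Theory*, 11(1), 2019.
8. M. C. Golumbic. Combinatorial merging. *IEEE Trans. Comput.*, 25(11), 1976.
9. E. Grädel. Model-checking games for logics of imperfect information. *Theor. Comput. Sci.*, 493, 2013.
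10. L. Hella, K. Luosto, K. Sano, and J. Virtema. The expressive power of modal dependence logic. In *Advances in Modal Logic 10*, 2014.
11. L. Hella, K. Luosto, and J. Väänänen. Dimension in team semantics. *Math. Struct. Comput. Sci.*, 2024.
12. D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41, 1982.
13. Jarmo Kontinen. Coherence and computational complexity of quantifier-free dependence logic formulas. *Studia Logica*, 101(2), 2013.
14. M. Lück and M. Vilander. On the succinctness of atoms of dependency. *Log. Methods Comput. Sci.*, 15(3), 2019.
15. Y. Mahmood and A. Meier. Parameterised complexity of model checking and satisfiability in propositional dependence logic. arXiv:1904.06107, 2019.
16. R. McNaughton. The loop complexity of pure-group events. *Information and Control*, 11, 1967.
17. W. Samotij. Counting independent sets in graphs. *European J. Combin.*, 48, 2015.
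18. P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Proc. 4th Hawaii International Conference on System Sciences*, 1971.
19. A. B. Ugol'nikov. Depth and polynomial equivalence of formulas for closed classes of two-valued logic. *Math. Notes*, 42, 1987.
20. J. Väänänen. *Dependence Logic*. Cambridge University Press, 2007.
21. I. Wegener. Relating monotone formula size and monotone depth of Boolean functions. *Inf. Process. Lett.*, 16, 1983.
22. F. Yang. Uniform definability in propositional dependence logic. *Rev. Symb. Log.*, 10(1), 2017.
23. F. Yang and J. Väänänen. Propositional logics of dependence. *Ann. Pure Appl. Logic*, 167(7), 2016.

## A Appendix

*Proof of Lemma 4.* Suppose that $T\models\chi$. By downwards closure, we may choose witnessing splits that are partitions. This assigns a subteam to every node. For each $s\in T$, the nodes whose subteam contains $s$ form a proof tree for $s$. These trees form a solution, because the subteam at each leaf satisfies that leaf.

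Conversely, given a solution, assign to each node the set of elements whose proof trees contain it. Each leaf is satisfied by its set. An $\land$-node has the same set as its children, and the set of a $\lor$-node is the union of those of its children. By induction from the leaves, $T\models\chi$. ∎

*Proof of Theorem 16.* Both connectives are associative and commutative. Merge adjacent nodes with the same connective. Along every path the connectives now alternate, so the tree has height at most $2d+1$.

We show that a subtree of height $h$ with $\ell$ leaves has a binary bracketing whose depth $D$ satisfies $2^D\le2^h\ell$. This is clear for a leaf. Suppose that the children have bracketings of depths $D_1,\dots,D_n$. By Kraft's inequality, they can be joined in a binary tree of depth at most $\lceil\log\sum_i2^{D_i}\rceil$. Hence
$$2^D\le2\sum_i2^{D_i}\le2^h\ell .$$
At the root, this gives $D\le2d+1+\log S$. The leaves are unchanged, and so is the size. ∎

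*Proof of Theorem 18.* Let $\varphi[\alpha]$ be a PDL-formula with a distinguished occurrence of a subformula $\alpha$, and let $p$ be a fresh variable. We claim that
$$\varphi[\alpha]\equiv\exists p\,\big(\varphi[p]\land(\neg p\lor\alpha)\big).\tag{3}$$
If $T\models\varphi[\alpha]$, fix witnessing splits, and set $p=1$ exactly on the subteam that reaches $\alpha$. Both conjuncts then hold.

Conversely, suppose that the right side holds. By the second conjunct and downwards closure, the elements with $p=1$ form a team that satisfies $\alpha$. In a witness for $\varphi[p]$, the subteam that reaches the leaf $p$ is contained in this team, and so it also satisfies $\alpha$. The same splits therefore witness $\varphi[\alpha]$.

If the formula has $\ell>6$ leaves, choose $\alpha$ with between $\ell/3$ and $2\ell/3$ leaves. Then $\alpha$ and $\varphi[p]$ each have at least two and at most $5\ell/6$ leaves. Apply (3), and treat these two formulas recursively. Each level of the recursion adds at most 3 to the depth, so the final depth is $O(\log\ell)$.

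The quantity "number of leaves minus one" is additive over the two parts and positive on each. So there are fewer than $\ell$ applications of (3), each of which adds a constant number of nodes. The final size is $O(S)$. ∎
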